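# Energy-independent continuity bounds for information characteristics of bosonic Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For channels whose input is an $\ell$-mode oscillator with mean energy at most $E$, the known continuity bounds for capacities have a main term of order $\varepsilon\ell\log E$, where $\varepsilon$ is the energy-constrained Bures distance. We show that the energy drops out if both channels are Gaussian.

First, we express the derivative of the output entropy along a path of Gaussian channels through mean-square error matrices. Then we bound the variation of the output conditional mutual information for $n$ copies of a Gaussian channel. The input may be any state of finite energy.

As a result, the Holevo, classical, entanglement-assisted, quantum and private capacities of two Gaussian channels differ by at most $5.1\sqrt\ell\,\varepsilon$ if $\varepsilon\le1$, for any finite number of output modes. For large $E$, the full form of the bound is optimal up to the factor $\pi/2$, for every $\ell$ and every $\varepsilon<\sqrt2$.

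Finally, for Gaussian channels with an injective signal matrix and a positive definite noise covariance, we obtain a bound in terms of the channel parameters. It implies continuity of the unconstrained quantum and private capacities on this class.

*Keywords:* bosonic Gaussian channel, quantum channel capacities, energy-constrained Bures distance, quantum conditional mutual information, mean-square error

## 1. Introduction

A physical channel is known only up to experimental error, so one needs to know how sensitive its capacities are to that error. Such estimates go back to Leung and Smith [1] for channels with finite output dimension. For energy-constrained channels they were obtained in terms of the output energy by Shirokov [2] and Winter [3], and in terms of the input energy alone by Shirokov [4].

If the input is an $\ell$-mode oscillator with energy bound $E$, the bounds in [4] have the main term $2\varepsilon\ell\log E$ for large $E$ (twice this for the private capacity). Here $\varepsilon$ is the energy-constrained Bures distance $\beta_E$ between the channels. Later work refined the energy-constrained technique [5] and gave sharp or Lipschitz bounds for the conditional entropy of finite-dimensional systems [6–8]. All these bounds grow with the energy or the dimension.

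Erasure channels show that the order $\varepsilon\ell\log E$ cannot be improved in general [4]. However, the standard models of loss, amplification and noise for oscillators are Gaussian, and erasure channels are not. This suggests a question: *does the input energy affect the rate of variation of the capacities when the perturbed channel remains Gaussian?*

We show that this rate is bounded uniformly in the energy. For Gaussian channels $\Phi,\Psi$ with $\ell$ input modes and $\beta_E(\Phi,\Psi)\le\varepsilon<\sqrt2$, each basic capacity $C_*$ satisfies
$$
|C_*(\Phi,H_A,E)-C_*(\Psi,H_A,E)|\le\delta+\min\{\pi\sqrt{\ell\delta},\,2\ell\},\qquad \delta=-2\log(1-\varepsilon^2/2).
$$
For small $\varepsilon$ the main term is $\pi\sqrt\ell\,\varepsilon$, and $\pi$ cannot be replaced by a number smaller than $2$. Thus $\ell\log E$ is replaced by $\sqrt\ell$, and the terms of order $\varepsilon\log(1/\varepsilon)$ in [4] disappear.

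There are recent exact results on the classical capacity of Gaussian channels [9, 10] and on their quantum capacity at low noise [11]. In general, though, the quantum capacity is given only by a regularized expression, and thermal inputs are not optimal [12]. So we have to treat non-Gaussian inputs entangled over any number of channel uses.

Instead of the Alicki–Fannes–Winter method we differentiate along a path, as is done for states in [7, 8]. Our formula for the derivative is a quantum counterpart of the relation between information and mean-square error due to Guo, Shamai and Verdú [13] and Palomar and Verdú [14]. Its closest quantum predecessors are the de Bruijn identities for the heat semigroup [15, 16].

Section 3 relates the fidelity of Gaussian states to their second moments. Section 4 contains the formula for the derivative. In Section 5 we combine it with the telescoping method of [1, 4] to treat $n$ copies of a channel. Sections 6 and 7 deal with capacities with and without the energy constraint.

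## 2. Preliminaries

### 2.1. Basic notations

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $[K]_+$ is the positive part of a Hermitian matrix $K$. We write $H$ for the von Neumann entropy, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity and $\beta=(2-2\sqrt F)^{1/2}$ for the Bures distance. If $H(B)<\infty$, the quantum conditional mutual information (QCMI) is
$$I(B\!:\!D|C)=I(B\!:\!CD)-I(B\!:\!C).$$

The mutual information is lower semicontinuous and does not increase under local channels. The entropy is continuous on sets of states of bounded mean energy of a finite-mode oscillator, also when a finite-dimensional system is adjoined [17].

### 2.2. Gaussian states and Gaussian channels

See [17, 18] for the standard facts below. All bosonic systems have finitely many modes. Their canonical operators $x=(q_1,p_1,\dots)$ satisfy $[x_j,x_k]=i\Omega_{jk}$ with the standard symplectic matrix $\Omega$. The input $A$ has $\ell$ modes, Hamiltonian $H_A=\frac12\sum_i\hbar\omega_i(q_i^2+p_i^2)$ with all $\omega_i>0$, and ground energy $E_0$.

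The *moment matrix* of a state of finite energy is $\Gamma_{jk}=\langle x_jx_k\rangle$; the means are not subtracted. It satisfies $\Gamma\ge0$, $\operatorname{Re}\Gamma>0$ and $\operatorname{Im}\Gamma=\Omega/2$. The mean energy is a linear function of $\Gamma$, and there is a unique centered Gaussian state with moment matrix $\Gamma$.

A Gaussian channel from $A$ to an $m$-mode system $B$ is specified, up to an output displacement, by a real $2m\times2\ell$ *signal matrix* $X$ and a Hermitian *noise matrix* $Z\ge0$ such that
$$
X\Omega_AX^T+2\operatorname{Im}Z=\Omega_B.\tag{1}
$$
Its noise covariance is $Y=\operatorname{Re}Z$.

To dilate the channel, take a $2m$-mode system $N$ in the vacuum, with annihilation operators $f$, and put
$$
b=Xx+\xi,\qquad \xi=Z^{1/2}f+\overline{Z^{1/2}}f^\dagger .\tag{2}
$$
Then $\langle\xi_j\xi_k\rangle=Z_{jk}$. By (1), some Gaussian unitary $U:\mathcal H_{AN}\to\mathcal H_{BB'}$ identifies $b$ with the canonical operators of $B$. The channel with zero displacement is $\rho\mapsto\operatorname{Tr}_{B'}U(\rho\otimes|0\rangle\langle0|)U^*$. Convergence of the pairs $(X,Z)$ implies strong convergence of these channels.

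For a moment or noise matrix $K$ and $s\in(0,1)$ put $K_s=sK+(1-s)\bar K$. Then
$$
2\min\{s,1-s\}\operatorname{Re}K\le K_s\le2\operatorname{Re}K.\tag{3}
$$
For a channel with $Y>0$ and a moment matrix $\Gamma$ define
$$
J_s=X^TZ_s^{-1}X,\qquad \Theta_s(\Gamma)=\Omega^T\Big(\frac{\Gamma}{s}+\frac{\bar\Gamma}{1-s}\Big)\Omega .
$$
If $\Lambda$ is the moment matrix of a centered *pure* Gaussian state, then
$$
\Lambda_s^{-1}=\Theta_s(\Lambda).\tag{4}
$$
Indeed, for the vacuum $\Lambda$ and $\bar\Lambda$ are complementary projectors commuting with $\Omega$, and (4) is preserved by symplectic transformations.

### 2.3. Auxiliary functions

For $r\ge0$ let
$$
\alpha(s,r)=\operatorname{arsinh}\frac{\sinh r}{2\sqrt{s(1-s)}},\qquad \phi(r)=\int_0^1\alpha(s,r)\,ds .
$$
Define $\theta\in(0,\pi/2]$ by $\sin\theta=1/\cosh r$. The substitution $z=2s-1$ gives
$$
\phi'(r)=\int_0^1\frac{\cosh r\,dz}{\sqrt{\cosh^2r-z^2}}=\frac{\theta}{\sin\theta},\qquad \phi(r)=\log\cosh r+\theta\cot\theta .
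$$
So $\phi$ is increasing and concave, and $r\le\phi(r)\le\pi r/2$. For $\delta\ge0$ put $r_\delta=\operatorname{arcosh}e^{\delta/2\ell}$ and
$$
L_\ell(\delta)=2\ell r_\delta,\qquad G_\ell(\delta)=2\ell\phi(r_\delta)=\delta+2\ell\,\theta\cot\theta,\quad \sin\theta=e^{-\delta/2\ell}.
$$
We have $\theta\cot\theta\le\min\{1,\frac\pi2\cos\theta\}$, $\cos^2\theta\le\delta/\ell$ and $\cosh r\le e^{r^2/2}$. Therefore
$$
2\sqrt{\ell\delta}\le L_\ell(\delta)\le G_\ell(\delta)\le\tfrac\pi2L_\ell(\delta),\qquad G_\ell(\delta)\le\delta+\min\{\pi\sqrt{\ell\delta},2\ell\}.\tag{5}
$$

## 3. Fidelity and the energy-constrained Bures distance between Gaussian channels

For $E>E_0$ the energy-constrained Bures distance is [4]
$$
\beta_E(\Phi,\Psi)=\sup_{\operatorname{Tr}H_A\rho_A\le E}\beta\big(\Phi\otimes\mathrm{Id}_R(\rho),\Psi\otimes\mathrm{Id}_R(\rho)\big).
$$
We will need only Gaussian probes. Given a moment matrix $\Gamma$ of $A$, let $\hat\gamma$ be a centered pure Gaussian state of $AR$ whose marginal on $A$ has moment matrix $\Gamma$, where $R$ has $\ell$ modes. Put
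$$
\delta_\Gamma(\Phi,\Psi)=-\log F\big(\Phi\otimes\mathrm{Id}_R(\hat\gamma),\Psi\otimes\mathrm{Id}_R(\hat\gamma)\big).
$$
Let $\delta_E$ be the supremum of $\delta_\Gamma$ over all $\Gamma$ of energy at most $E$. Then
$$
\delta_E(\Phi,\Psi)\le-2\log\big(1-\tfrac12\beta_E^2(\Phi,\Psi)\big).\tag{6}
$$

For fixed covariances, the fidelity of two Gaussian states is largest when their means coincide [19]. Output displacements do not change information characteristics. So in all proofs we may take the displacements to be zero.

The next lemma rests on a Gaussian version of Uhlmann's theorem (cf. [20]), whose proof we include.

**Lemma 1.** *Let $\sigma,\sigma'$ be centered Gaussian states of $k$ modes. There are centered Gaussian purifications of them on $2k$ modes, with moment matrices $\Lambda,\Lambda'$, and numbers $r_1\ge\dots\ge r_{2k}\ge0$ such that*
$$\sum_j\log\cosh r_j=-\log F(\sigma,\sigma')$$
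*and the eigenvalues of $\Lambda_s^{-1}\Lambda'_s$ are $e^{\pm2\alpha(s,r_j)}$ for every $s\in(0,1)$.*

*Proof.* Call an operator on $L^2(\mathbb R^k)$ Gaussian if its kernel is a nonzero multiple of $e^{-q}$, where $q$ is a complex quadratic form with positive definite real part. As vectors in $L^2(\mathbb R^{2k})$, such kernels are exactly the multiples of centered pure Gaussian states. This class contains $\sqrt\sigma$ and $\sqrt{\sigma'}$. It is closed under products and under multiplication by centered Gaussian unitaries.

Local Gaussian unitaries bring any bipartite pure Gaussian state to a product of two-mode squeezed vacua [21, 22]. Applied to the kernel of $\sqrt{\sigma'}\sqrt\sigma$, this gives $\sqrt{\sigma'}\sqrt\sigma=U_1\kappa U_2$ with $\kappa\ge0$ and centered Gaussian unitaries $U_1,U_2$. The kernels of $\sqrt\sigma$ and $\sqrt{\sigma'}U_1U_2$ are then Gaussian purifications with overlap $\operatorname{Tr}\kappa=\sqrt{F(\sigma,\sigma')}$.

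By the Euler (Bloch–Messiah) decomposition, one Gaussian unitary maps these purifications to the vacuum and to a product of squeezed vacua with parameters $r_j$. It preserves the spectrum of $\Lambda_s^{-1}\Lambda_s'$, and the fidelity equals $\prod_j1/\cosh r_j$.

In one mode, $\operatorname{Re}\Lambda=I/2$ and $\operatorname{Re}\Lambda'=\operatorname{diag}(e^{2r},e^{-2r})/2$. The equation $\det(\Lambda_s'-\lambda\Lambda_s)=0$ becomes $s(1-s)(1-\lambda)^2=\lambda\sinh^2r$. Its roots are $e^{\pm2\alpha(s,r)}$. $\square$

## 4. Basic lemma

Let $\rho$ be a state of $AM$, where $M$ is any system and $\rho_A$ has finite energy and moment matrix $\Gamma$. We identify $AN$ with $BB'$ by the dilation (2), and write $\langle\cdot\rangle$ for expectations in $\rho\otimes|0\rangle\langle0|$. For an operator $y$ put
$$\|y\|_s^2=s\langle y^*y\rangle+(1-s)\langle yy^*\rangle .$$
Define the *error matrix* $\mathcal E_s(M)$ by
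$$
c^*\mathcal E_s(M)c=\inf_{y\in\mathfrak B(\mathcal H_{BM})}\Big\|\sum_jc_jx_j-y\Big\|_s^2,\qquad c\in\mathbb C^{2\ell}.
$$
It measures how well the input quadratures can be approximated by operators of $BM$. It does not increase when $M$ is enlarged. For $s=1/2$ it is an error of the type studied by Personick [23]. The forms $\|\cdot\|_s$ are familiar from integral representations of the relative entropy [24].

A *regular path* is a family of Gaussian channels $\Phi_t:A\to B$, $t\in[0,1]$, with smooth $(X(t),Z(t))$ and $Z(t)>0$. A dot denotes $d/dt$, and the argument $t$ is usually omitted.

**Lemma 2.** A) *If $Z>0$, then*
$$
(\Theta_s(\Gamma)+J_s)^{-1}\le\mathcal E_s(M)\le(\Gamma_s^{-1}+J_s)^{-1}.\tag{7}
$$

B) *Let $\Phi_t$ be a regular path and $\sigma_t=\Phi_t\otimes\mathrm{Id}_M(\rho)$. If $\rho_A$ is supported on the span of finitely many Fock vectors and $H(\rho_M)<\infty$, then*
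$$
H(\sigma_1)-H(\sigma_0)=\frac12\int_0^1\!\!\int_0^1\Big(\operatorname{Tr}Z_s^{-1}\dot Z_s+\operatorname{Tr}\mathcal E_s(M)\dot J_s\Big)ds\,dt.\tag{8}
$$

The left inequality in (7) is an analogue of the van Trees inequality.

*Proof.* Let $\psi=\varphi\otimes|0\rangle$, where $\varphi\in\mathcal H_{AMM'}$ purifies $\rho$. To an operator $y$ assign the vector
$$
|y)=\sqrt s\;y|\psi\rangle\ \oplus\ \sqrt{1-s}\;\langle\psi|y
$$
in the direct sum of $\mathcal H_{ANMM'}$ and its dual. This map is linear and $(y|y)=\|y\|_s^2$. The operator $S=s^{-1}I\oplus(s-1)^{-1}I$ satisfies
$$
(y|S|y')=\langle[y^*,y']\rangle.\tag{9}
$$

Let $P$ be the projector onto the closure of $\{|y):y\in\mathfrak B(\mathcal H_{BM})\}$. For a tuple of operators such as $x$, the bold letter $\mathbf x$ denotes the linear map $c\mapsto\sum_jc_j|x_j)$. Then
$$
\mathbf x^*\mathbf x=\Gamma_s,\qquad \boldsymbol\xi^*\boldsymbol\xi=Z_s,\qquad \mathbf x^*\boldsymbol\xi=\mathbf x^*S\boldsymbol\xi=0,\qquad \mathbf b=\mathbf xX^T+\boldsymbol\xi,
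$$
and $\mathcal E_s=\mathbf x^*(I-P)\mathbf x$. Spectral truncation of the $b_j$ shows that $P\mathbf b=\mathbf b$.

Call a vector *linear* if it equals $S|y)$ for a complex linear combination $y$ of the canonical operators of $AN$. The vectors $|f_j)$ and $|f_j^\dagger)$ are eigenvectors of $S$, so they are linear. We will use the following fact three times:
$$
w\text{ is linear and }\mathbf b^*w=0\quad\Longrightarrow\quad Pw=0.\tag{10}
$$
To see it, write $w=S|y)$. By (9), $y$ commutes with all $b_j$. Hence $y$ is a combination of canonical operators of $B'$ and commutes with every operator of $BM$. Now apply (9) again.

A) The projector $P$ dominates the projector onto the range of $\mathbf b$. Hence
$$
\mathcal E_s\le\Gamma_s-\Gamma_sX^T(X\Gamma_sX^T+Z_s)^{-1}X\Gamma_s=(\Gamma_s^{-1}+J_s)^{-1}.
$$
Next put $\mathbf w=iS\mathbf x\Omega-\boldsymbol\xi Z_s^{-1}X$. Since $\mathbf x^*S\mathbf x=i\Omega$ and $\mathbf x^*S^2\mathbf x=\Gamma/s+\bar\Gamma/(1-s)$, we have
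$$
\mathbf x^*\mathbf w=I,\qquad\mathbf b^*\mathbf w=0,\qquad\mathbf w^*\mathbf w=\Theta_s(\Gamma)+J_s.
$$
By (10), $I-P\ge\mathbf w(\mathbf w^*\mathbf w)^{-1}\mathbf w^*$. This gives the left inequality in (7).

B) *Step 1: the generator.* Complete $b(t)$ to a symplectic basis smoothly in $t$, and let $U_t$ be the corresponding smooth family of Gaussian unitaries. The vector $\psi$ is a finite sum of products of Schwartz functions on $AN$ with vectors of $MM'$. So $\psi_t=U_t\psi$ is smooth in norm, and $\dot\psi_t=-i\mathcal G\psi_t$ with $\mathcal G$ a Hermitian quadratic polynomial in the canonical operators of $BB'$ [25]. Write
$$
\mathcal G=\mathcal G_B+\mathcal G_{B'}+\sum_au_av_a .
$$
Here the $u_a$ are the real linear combinations of the $b_c$ determined by $i[u_a,b_c]=\delta_{ac}$, and the $v_a$ are real linear combinations of canonical operators of $B'$. The equation $\dot b=i[\mathcal G,b]$ reads
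$$
\dot b=v+Kb,\qquad\operatorname{Tr}K=0,\tag{11}
$$
because the matrix $K$ produced by $\mathcal G_B$ lies in the symplectic Lie algebra.

*Step 2: the entropy rate.* We use the Schmidt-basis computation of an entangling rate (cf. [26]), with a regularization. For $\epsilon>0$ let
$$h_\epsilon(p)=-\int_0^p(1+\log(z+\epsilon))\,dz.$$
Since $\sigma_t$ is smooth in trace norm,
$$
\frac d{dt}\operatorname{Tr}h_\epsilon(\sigma_t)=-i\langle\psi_t|[\mathcal G,\log(\sigma_t+\epsilon)]|\psi_t\rangle .
$$
The term $\mathcal G_{B'}$ contributes nothing. Neither does $\mathcal G_B$, because a function of $\sigma_t$ acts on $\psi_t$ as the same function of the marginal on $B'M'$.

Take a Schmidt decomposition $\psi_t=\sum_j\sqrt{p_j}\,|j\rangle_{BM}|\tilde j\rangle_{B'M'}$ with all $p_j>0$. For $u=u_a$ and $v=v_a$ put $u_{jk}=\langle j|u|k\rangle$ and $v_{jk}=\langle\tilde j|v|\tilde k\rangle$. The term $uv$ contributes
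$$
-i\sum_{j,k}\sqrt{p_jp_k}\,u_{jk}v_{jk}\log\frac{p_k+\epsilon}{p_j+\epsilon}.\tag{12}
$$
The logarithm has modulus at most $|\log(p_k/p_j)|$, and $\sqrt{p_jp_k}\,|\log(p_k/p_j)|\le p_j+p_k$. Moreover,
$$\sum_{j,k}(p_j+p_k)|u_{jk}v_{jk}|\le2\|u\psi_t\|\,\|v\psi_t\|,$$
which is bounded in $t$. As $\epsilon\to0$, $\operatorname{Tr}h_\epsilon(\sigma)$ increases to $H(\sigma)$. By dominated convergence, $H(\sigma_1)-H(\sigma_0)$ is the integral over $t$ of the sum over $a$ of (12) at $\epsilon=0$.

Complete $\{|j\rangle\}$ to an eigenbasis of $\sigma_t$ and let $e_{jk}=|j\rangle\langle k|$. The vectors $|e_{jk})$ are orthogonal and span the range of $P$. We have $(v|e_{jk})=0$ if $p_jp_k=0$. Otherwise
$$
(e_{jk}|e_{jk})=sp_k+(1-s)p_j,\qquad (v|e_{jk})=\sqrt{p_jp_k}\,v_{jk},\qquad (e_{jk}|S|u)=(p_k-p_j)u_{jk}.
$$
Since $\int_0^1\frac{p_k-p_j}{sp_k+(1-s)p_j}\,ds=\log\frac{p_k}{p_j}$, the same domination and Fubini's theorem give
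$$
H(\sigma_1)-H(\sigma_0)=\int_0^1\!\!\int_0^1\operatorname{Tr}\mathbf v^*P(-iS\mathbf u)\,ds\,dt.\tag{13}
$$

*Step 3: the integrand.* By (9), $\mathbf b^*(-iS\mathbf u)=I=\mathbf b^*\boldsymbol\xi Z_s^{-1}$. So (10) gives $P(-iS\mathbf u)=P\boldsymbol\xi Z_s^{-1}$. By (11), the integrand in (13) equals
$$\operatorname{Tr}\dot{\mathbf b}^*P\boldsymbol\xi Z_s^{-1}-\operatorname{Tr}K=\operatorname{Tr}\dot{\mathbf b}^*P\boldsymbol\xi Z_s^{-1}.$$

Put $O=\boldsymbol\xi^*\dot{\boldsymbol\xi}$, so that $O+O^*=\dot Z_s$. The range of $\dot{\boldsymbol\xi}-\boldsymbol\xi Z_s^{-1}O$ consists of linear vectors annihilated by $\mathbf b^*$. So (10) gives
$$P\dot{\mathbf b}=P\mathbf x\dot X^T+P\boldsymbol\xi Z_s^{-1}O.$$
From $(I-P)\boldsymbol\xi=-(I-P)\mathbf xX^T$ we get $\mathbf x^*P\boldsymbol\xi=\mathcal E_sX^T$ and $\boldsymbol\xi^*P\boldsymbol\xi=Z_s-X\mathcal E_sX^T$. The integrand is therefore
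$$
\operatorname{Tr}\dot X\mathcal E_sX^TZ_s^{-1}+\operatorname{Tr}O^*\big(Z_s^{-1}-Z_s^{-1}X\mathcal E_sX^TZ_s^{-1}\big).
$$
Its real part is $\frac12(\operatorname{Tr}Z_s^{-1}\dot Z_s+\operatorname{Tr}\mathcal E_s\dot J_s)$, which proves (8). The matrix $\mathcal E_s$ is measurable in $(s,t)$, since its quadratic form is an infimum of continuous functions. $\square$

## 5. Continuity bounds for the output conditional mutual information

Throughout this section $n\in\mathbb N$, the systems $C_1,D_1,C_2,D_2$ are arbitrary, and $\rho$ is a state of $A^nC_1D_1C_2D_2$ with finite energy on $A^n$. Let $\Gamma^k$ be the moment matrix of $\rho_{A_k}$, and put $\Gamma=n^{-1}\sum_k\Gamma^k$. We study
$$
\mathcal I_n(\Phi,\rho)=I(B^n\!:\!D_1|C_1)+I(B^n\!:\!D_2|C_1D_1C_2),
$$
evaluated at the output of $\Phi^{\otimes n}$. For trivial $D_2$ this is the output QCMI considered in [4]. The second term lets us treat the private capacity with the same constant.

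Put $M_1=C_1$, $M_2=M_1D_1$, $M_3=M_2C_2$ and $M_4=M_3D_2$. Then $\mathcal I_n=\sum_j(-1)^jI(B^n\!:\!M_j)$, and all terms are finite.

In the proofs we may assume that the four side systems are finite-dimensional. Indeed, apply to each of them channels with finite-dimensional outputs converging strongly to the identity. This leaves $\Gamma$ unchanged, and each mutual information converges by monotonicity and lower semicontinuity. After this reduction,
$$
\mathcal I_n(\Phi,\rho)=\sum_{j=1}^4(-1)^{j+1}\big[H(B^nM_j)-H(M_j)\big].\tag{14}
$$
This expression is continuous in $(X,Z)$, and in $\rho$ on sets of bounded input energy, because the output energy stays bounded.

### 5.1. Variation along a path of channels

Let
$$
\Delta_s(\Gamma)=(\Gamma_s^{-1}+J_s)^{-1}-(\Theta_s(\Gamma)+J_s)^{-1}.
$$

**Proposition 1.** *For every regular path,*
$$
\mathcal I_n(\Phi_1,\rho)-\mathcal I_n(\Phi_0,\rho)\le\frac n2\int_0^1\!\!\int_0^1\max_{0\le T\le\Delta_s(\Gamma)}\operatorname{Tr}T\dot J_s\;ds\,dt.\tag{15}
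$$

*Proof.* Note that for any square matrix $W$,
$$
\max_{0\le T\le WW^*}\operatorname{Tr}T\dot J_s=\operatorname{Tr}[W^*\dot J_sW]_+.\tag{16}
$$

Suppose first that $\rho$ has a bounded photon number on $A^n$. Replace $\Phi_0$ by $\Phi_1$ at one site after another. At step $k$ only the channel on $A_k$ moves along the path.

Apply Lemma 2B to the four entropies $H(B^nM_j)$ in (14), taking for $M$ the system $M_j$ together with the other $n-1$ outputs. Denote the resulting error matrices by $\mathcal E^1\ge\mathcal E^2\ge\mathcal E^3\ge\mathcal E^4$. The terms $\operatorname{Tr}Z_s^{-1}\dot Z_s$ cancel, so the increment at step $k$ is
$$\frac12\iint\operatorname{Tr}T^k\dot J_s\,ds\,dt,\qquad T^k=\mathcal E^1-\mathcal E^2+\mathcal E^3-\mathcal E^4.$$
By (7), $0\le T^k\le\mathcal E^1-\mathcal E^4\le\Delta_s(\Gamma^k)$.

The map $\Gamma\mapsto\Delta_s(\Gamma)$ is matrix concave. For its first term this follows from
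$$
c^*(\Gamma_s^{-1}+J_s)^{-1}c=\min_z\big[(c-X^Tz)^*\Gamma_s(c-X^Tz)+z^*Z_sz\big].
$$
For its second term it follows from the matrix convexity of the inverse. Hence $0\le n^{-1}\sum_kT^k\le\Delta_s(\Gamma)$, and (15) follows.

For general $\rho$, project $A^n$ onto the subspace with at most $\nu$ photons and normalize. As $\nu\to\infty$, the states and their moment matrices converge, and so does the left side of (15). The right side converges by (16) and dominated convergence, since $0\le\Delta_s(\Gamma)\le\Gamma_s$. $\square$

### 5.2. The bound depending on the fidelity

**Proposition 2.** *For any Gaussian channels $\Phi,\Psi:A\to B$,*
$$
|\mathcal I_n(\Phi,\rho)-\mathcal I_n(\Psi,\rho)|\le n\,G_\ell\big(\delta_\Gamma(\Phi,\Psi)\big).
$$

Thus one Gaussian probe of a single channel use controls all inputs, over any number of uses, that have the same average second moments.

*Proof.* Let the channels have parameters $(X,Z)$ and $(X',Z')$. Adding $\epsilon I$ to both noise matrices amounts to applying the same channel to both outputs, which does not increase $\delta_\Gamma$. By continuity we may therefore assume that $Z,Z'>0$.

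*Step 1: the path.* Put
$$
X(t)=(1-t)X+tX',\qquad Z(t)=(1-t)Z+tZ'+t(1-t)(X'-X)\Gamma(X'-X)^T .
$$
The matrix $X(t)\Gamma X(t)^T+Z(t)$ is affine in $t$. Taking its imaginary part shows that (1) holds, so this is a regular path from $\Phi$ to $\Psi$. The moment matrix $\Sigma(t)$ of $\Phi_t\otimes\mathrm{Id}_R(\hat\gamma)$ is affine in $t$ as well.

*Step 2: a Schur complement.* Let $\hat\Gamma$ be the moment matrix of $\hat\gamma$. In blocks corresponding to $A$ and $R$, write
$$
\big(\hat\Gamma_s^{-1}+J_s\oplus0\big)^{-1}=\begin{pmatrix}K_A&W\\W^*&K_R\end{pmatrix}.\tag{17}
$$
By the Woodbury identity, $K_A=(\Gamma_s^{-1}+J_s)^{-1}$ and
$$K_R=\Sigma_s^{RR}-\Sigma_s^{RB}(\Sigma_s^{BB})^{-1}\Sigma_s^{BR}.$$
By (4), the upper left block of the matrix inverted in (17) is $\Theta_s(\Gamma)+J_s$. Hence $K_A-WK_R^{-1}W^*=(\Theta_s(\Gamma)+J_s)^{-1}$, that is,
$$\Delta_s(\Gamma)=WK_R^{-1}W^*.$$
Differentiating (17) gives $\dot K_R=-W^*\dot J_sW$. So, by (16), the integrand in (15) equals
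$$
\operatorname{Tr}\big[-K_R^{-1/2}\dot K_RK_R^{-1/2}\big]_+.\tag{18}
$$

Let $V$ be the block column with entries $-(\Sigma_s^{BB})^{-1}\Sigma_s^{BR}$ and $I$. Then $K_R=V^*\Sigma_sV$. The $B$-block of $\Sigma_sV$ and the $R$-block of $\dot V$ vanish, so $\dot K_R=V^*\dot\Sigma_sV$.

*Step 3: interlacing.* Apply Lemma 1 to the states of $BR$ at $t=0$ and $t=1$. The matrix $\Lambda(t)=(1-t)\Lambda+t\Lambda'$ contains $\Sigma(t)$ as a principal block. Extend $V$ by zeros. Then $\Lambda_s(t)^{1/2}VK_R^{-1/2}$ is an isometry, and it exhibits the matrix inside the brackets in (18) as a compression of
$$-\Lambda_s(t)^{-1/2}\dot\Lambda_s\Lambda_s(t)^{-1/2}$$
to a subspace of dimension $2\ell$.

The latter matrix has the eigenvalues $(1-\lambda)/(1-t+t\lambda)$, where $\lambda$ runs over the eigenvalues of $\Lambda_s^{-1}\Lambda_s'$. This expression decreases in $\lambda$. So the $2\ell$ largest eigenvalues are nonnegative and correspond to $\lambda_j=e^{-2\alpha(s,r_j)}$, $j\le2\ell$. By Cauchy interlacing, their sum bounds (18). Since
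$$
\int_0^1\frac{1-\lambda_j}{1-t+t\lambda_j}\,dt=-\log\lambda_j=2\alpha(s,r_j),
$$
Proposition 1 gives
$$
\mathcal I_n(\Psi,\rho)-\mathcal I_n(\Phi,\rho)\le n\sum_{j=1}^{2\ell}\phi(r_j).
$$

Let $\bar r$ be the mean of $r_1,\dots,r_{2\ell}$. Convexity of $\log\cosh$ gives $2\ell\log\cosh\bar r\le\delta_\Gamma$. As $\phi$ is concave and increasing, the last sum is at most $2\ell\phi(\bar r)\le G_\ell(\delta_\Gamma)$. Exchanging $\Phi$ and $\Psi$ completes the proof. $\square$

### 5.3. The bound depending on the channel parameters

Call a Gaussian channel *nondegenerate* if $Y>0$ and $\operatorname{rank}X=2\ell$. Then $J_s>0$. For two such channels let $\lambda_1(s),\dots,\lambda_{2\ell}(s)$ be the eigenvalues of $J_s(\Phi)^{-1}J_s(\Psi)$, and put
$$
d(\Phi,\Psi)=\frac12\int_0^1\sum_{j=1}^{2\ell}\log_+\lambda_j(s)\,ds.
$$
By (3), the integrand is $O(1+|\log(s(1-s))|)$, locally uniformly in the parameters. So $d$ is finite and continuous.

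**Proposition 3.** *For any nondegenerate Gaussian channels $\Phi,\Psi$ with input $A$ and possibly different outputs,*
$$
\mathcal I_n(\Psi,\rho)-\mathcal I_n(\Phi,\rho)\le n\,d(\Phi,\Psi).
$$

*Proof.* Since $\Delta_s(\Gamma)\le J_s^{-1}$, the integrand in (15) is at most $\operatorname{Tr}[J_s^{-1/2}\dot J_sJ_s^{-1/2}]_+$. If $J_s$ runs along the straight segment from $J_s(\Phi)$ to $J_s(\Psi)$, the integral of this quantity over $t$ is $\sum_j\log_+\lambda_j(s)$. It remains to realize this segment approximately by regular paths.

Let the parameters of the channels be $(X,Z)$ and $(X',Z')$. By continuity we may assume that $Z,Z'$ are positive definite and have invertible imaginary parts. Indeed, we can replace $(X,Y)$ by $(cX,Y+\epsilon I)$ with $c$ near $1$, and $\det(\Omega_B-c^2X\Omega_AX^T)$ is a nonzero polynomial in $c$.

We may also allow any invertible matrix on the right side of (1). A smooth real change of output basis brings it to the standard form and does not change $J_s$.

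For $\vartheta\in[0,\pi/2]$ let $X(\vartheta)$ be the block column with entries $X\cos\vartheta$ and $X'\sin\vartheta$. The pair $(X(\vartheta),Z\oplus Z')$ has
$$J_s=J_s(\Phi)\cos^2\vartheta+J_s(\Psi)\sin^2\vartheta.$$
Let $\Omega(\vartheta)$ be the left side of (1) for this pair. It is invertible at both endpoints but possibly not in between, so we add output modes:
$$
\tilde X=\begin{pmatrix}X(\vartheta)\\0\end{pmatrix},\qquad
\tilde Z=\begin{pmatrix}Z\oplus Z'&\frac i2wI\\-\frac i2wI&I+\frac i2\Xi\end{pmatrix},\qquad
\tilde\Omega=\begin{pmatrix}\Omega(\vartheta)&wI\\-wI&\Xi\end{pmatrix}.
$$
For small $\epsilon>0$ use three stages:

1. Keep $\vartheta=0$ and increase $w$ from $0$ to $\epsilon$, with $\Xi=(\epsilon^2-w^2)\Omega(0)^{-1}$.
2. Keep $w=\epsilon$ and $\Xi=0$, and increase $\vartheta$ to $\pi/2$.
3. Keep $\vartheta=\pi/2$ and decrease $w$ to $0$, with $\Xi=(\epsilon^2-w^2)\Omega(\pi/2)^{-1}$.

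We have $\tilde Z>0$ throughout. The matrix $\tilde\Omega$ is clearly invertible in stage 2. In the other stages it is invertible because its Schur complement is $\epsilon^2\Omega(\vartheta)^{-1}$.

Up to output unitaries, the initial and final channels are $\Phi$ and $\Psi$ with fixed states appended. The added modes change $J_s$ and its derivative along each stage by $O(\epsilon^2)$, uniformly in $s$ and $t$. Apply Proposition 1 to each stage and let $\epsilon\to0$. $\square$

## 6. Continuity bounds for basic capacities of energy-constrained Gaussian channels

We define the capacities by the entropic expressions used in [4]; see [17, 27] for the coding theorems. Let $\chi$ denote the Holevo quantity and $\widehat\Phi$ a complementary channel. Let $I(\Phi,\rho)=I(B\!:\!R)$, where $R$ purifies $\rho$, and let $I_c(\Phi,\rho)=I(\Phi,\rho)-H(\rho)$. Then
$$
C_\chi=\sup_\mu\chi(\Phi(\mu)),\qquad \bar C_{\rm p}=\sup_\mu\big[\chi(\Phi(\mu))-\chi(\widehat\Phi(\mu))\big],
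$$
$$
C_{\rm ea}=\sup_\rho I(\Phi,\rho),\qquad \bar Q=\sup_\rho I_c(\Phi,\rho).
$$
The suprema are over discrete ensembles $\mu$ and states $\rho$ of mean energy at most $E$. The classical, quantum and private capacities $C,Q,C_{\rm p}$ are the regularizations of $C_\chi,\bar Q,\bar C_{\rm p}$, with total mean energy at most $nE$ for $n$ uses. Below, $C_*$ denotes any of these seven quantities.

**Theorem 1.** *Let $A$ be an $\ell$-mode oscillator, $E>E_0$, and let $\Phi,\Psi$ be Gaussian channels from $A$ to a system $B$ with finitely many modes. Then*
$$
|C_*(\Phi,H_A,E)-C_*(\Psi,H_A,E)|\le G_\ell(\delta)\le\delta+\min\{\pi\sqrt{\ell\delta},2\ell\},\tag{19}
$$
*where $\delta=\delta_E(\Phi,\Psi)$. If $\beta_E(\Phi,\Psi)\le\varepsilon<\sqrt2$, then (19) also holds with $\delta=-2\log(1-\varepsilon^2/2)$. If moreover $\varepsilon\le1$, the difference of the capacities is at most $5.1\sqrt\ell\,\varepsilon$.*

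*The bound is close-to-tight for large $E$, up to the factor $\pi/2$. Namely, for every $A$, every $C_*$ and every $\varepsilon\in(0,\sqrt2)$,*
$$
\liminf_{E\to\infty}\ \sup_{\beta_E(\Phi,\Psi)\le\varepsilon}|C_*(\Phi,H_A,E)-C_*(\Psi,H_A,E)|\ \ge\ L_\ell(\delta)\ \ge\ \frac2\pi G_\ell(\delta),\tag{20}
$$
*where $\delta=-2\log(1-\varepsilon^2/2)$ and the supremum is over Gaussian channels from $A$ to itself.*

*Proof.* We claim that each quantity optimized in the above definitions, for $n$ uses, has the form
$$
\mathcal I_n(\Phi,\rho)-c(\rho),\tag{21}
$$
where neither $c(\rho)$ nor the set of admissible $\rho$ depends on $\Phi$. For the Holevo quantity, let $D_1$ be the classical label of the ensemble. For the mutual and coherent information, let $D_1$ purify the input. In these cases the other side systems are trivial.

For the private information, let $\mu=\{p_i,\rho_i\}$ have the average state $\bar\rho$. Choose purifications $\varphi_i\in\mathcal H_{A^nC_2}$ of the $\rho_i$, and let $\rho$ be the pure state given by
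$$\sum_i\sqrt{p_i}\,\varphi_i\otimes|i\rangle_{D_1}|i\rangle_{D_2}.$$
The average input, output and environment states have finite entropy. Therefore
$$
\begin{aligned}
\chi(\Phi^{\otimes n}(\mu))-\chi(\widehat\Phi^{\otimes n}(\mu))&=I_c(\Phi^{\otimes n},\bar\rho)-\sum_ip_iI_c(\Phi^{\otimes n},\rho_i)\\
&=I(B^n\!:\!D_1C_2D_2)-I(B^n\!:\!C_2|D_1)-\chi(\mu)\\
&=I(B^n\!:\!D_1)+I(B^n\!:\!D_2|D_1C_2)-\chi(\mu),
\end{aligned}
$$
which is of the form (21).

For every admissible $\rho$, the average moment matrix $\Gamma$ has energy at most $E$. By Proposition 2, (21) changes by at most $nG_\ell(\delta_E)$ when $\Phi$ is replaced by $\Psi$. Taking suprema and limits and using (5) gives (19).

The version with $\varepsilon$ follows from (6). For $\varepsilon\le1$ we have $\delta\le2\varepsilon^2\log2$, and $2\log2+\pi\sqrt{2\log2}<5.1$.

To prove (20), consider the additive noise channels $\mathcal N_\nu$ with $X=I$ and $Z=\nu I$. Such a channel applies a random displacement with the normal distribution $N(0,\nu I)$ on $\mathbb R^{2\ell}$. By monotonicity, the fidelity of the outputs of $\mathcal N_\nu\otimes\mathrm{Id}$ and $\mathcal N_{\nu e^u}\otimes\mathrm{Id}$ is at least the fidelity of the two distributions, which is $\cosh^{-2\ell}(u/2)$. Put $u=L_\ell(\delta)/\ell$. Then
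$$\beta_E(\mathcal N_\nu,\mathcal N_{\nu e^u})\le\varepsilon\qquad\text{for all }\nu>0\text{ and }E>E_0.$$

First let $C_*$ be one of $\bar Q,Q,\bar C_{\rm p},C_{\rm p}$. It vanishes at the entanglement-breaking channel $\mathcal N_1$. On the other hand, the coherent information of $\mathcal N_\nu$ at thermal inputs tends to $\ell(\log(1/\nu)-1)$ as their energy grows [21]. So for any fixed $k$ and all large $E$,
$$C_*(\mathcal N_{e^{-ku}},H_A,E)\ge\ell(ku-2).$$
Among the $k$ consecutive pairs of noise levels $e^{-ku},\dots,e^{-u},1$, one pair has a capacity difference of at least $\ell u-2\ell/k$. Since $k$ is arbitrary, (20) follows.

Now let $C_*$ be one of $C_\chi,C,C_{\rm ea}$, and put $k=\lfloor u^{-1}\log E\rfloor$. Gaussian ensembles of coherent states give
$$C_*(\mathcal N_1,H_A,E)\ge\ell\log E-O(1).$$
The channel $\mathcal N_\nu$ is a pure loss of transmissivity $1/(1+\nu)$ followed by an amplifier. For $\nu=e^{ku}$ the energy after the loss is bounded as $E\to\infty$, so $C_*(\mathcal N_{e^{ku}},H_A,E)=O(1)$. Among the $k$ consecutive pairs of levels $1,e^u,\dots,e^{ku}$, one has a difference of at least $\ell u-O(1/k)$. This gives (20). $\square$

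**Remark 1.** Since $\phi(r)/r\to1$ as $r\to\infty$, the ratio $G_\ell(\delta)/L_\ell(\delta)$ tends to $1$ as $\delta/\ell\to\infty$. For small $\varepsilon$, the best coefficient of $\sqrt\ell\,\varepsilon$ lies between $2$ and $\pi$. We have not determined it.

**Remark 2.** It is not enough that one of the channels is Gaussian. Let $\Psi$ be the mixture of the identity channel, with weight $1-p$, and a constant channel, with weight $p$. Then $\beta_E(\mathrm{Id},\Psi)\le\sqrt{2p}$. By convexity of $C_{\rm ea}$ in the channel, the entanglement-assisted capacities differ by at least $p\,C_{\rm ea}(\mathrm{Id},H_A,E)$, which is unbounded in $E$.

## 7. Continuity bounds for capacities without the energy constraint

The distance $\beta_E$ between two fixed Gaussian channels may tend to $\sqrt2$ as $E\to\infty$, even if their parameters are close [3]. So for the unconstrained capacities
$$Q(\Phi)=\sup_EQ(\Phi,H_A,E),\qquad C_{\rm p}(\Phi)=\sup_EC_{\rm p}(\Phi,H_A,E)$$
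we use the quantity $d$ from Section 5.3.

**Theorem 2.** *Let $\Phi,\Psi$ be Gaussian channels with the $\ell$-mode input $A$ and possibly different finite-mode outputs. Assume that both are nondegenerate, that is, $Y>0$ and $\operatorname{rank}X=2\ell$. Then for every $E>E_0$,*
$$
C_*(\Psi,H_A,E)-C_*(\Phi,H_A,E)\le d(\Phi,\Psi).\tag{22}
$$
*The unconstrained capacities $Q$ and $C_{\rm p}$ of nondegenerate channels are finite and satisfy the same inequality. On this class they are continuous functions of $(X,Y)$, and they are locally Lipschitz where $Z>0$.*

*For these two capacities equality holds if $\Phi$ and $\Psi$ are one-mode pure-loss channels with transmissivities $\frac12\le\eta\le\eta'<1$.*

*Proof.* Inequality (22) follows from (21) and Proposition 3.

Take for $\Phi$ the $\ell$-mode pure loss with transmissivity $1/2$. It is antidegradable, so its quantum and private capacities vanish. Hence $Q(\Psi)$ and $C_{\rm p}(\Psi)$ are finite, and we may let $E\to\infty$ in (22) for any nondegenerate pair.

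Continuity follows from the continuity of $d$ and from $d(\Phi,\Phi)=0$. Where $Z>0$, the matrix $J_s$ is positive definite and smooth in the parameters, uniformly in $s$. This gives the Lipschitz property.

For the one-mode attenuator with transmissivity $\eta\in(0,1)$ and mean thermal photon number $\bar n$,
$$
J_s=\frac{\eta}{1-\eta}\Big[\big(\bar n+\tfrac12\big)I+i\big(s-\tfrac12\big)\Omega\Big]^{-1}.
$$
So for two attenuators with the same $\bar n$ and $\eta\le\eta'$,
$$
d(\Phi,\Psi)=\log\frac{\eta'}{1-\eta'}-\log\frac{\eta}{1-\eta}.\tag{23}
$$
For $\bar n=0$ and $\eta\ge1/2$ we have $Q=C_{\rm p}=\log\frac\eta{1-\eta}$ [27, 28], which proves the last assertion. $\square$

**Remark 3.** By (22) and (23), at a fixed bath temperature every capacity $C_*$ of the thermal attenuator is a 1-Lipschitz function of $\log\frac\eta{1-\eta}$, at every input energy. This holds also in the range of parameters where the quantum and private capacities are not known.
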